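# Evolution Rules under Negative Constraints: the Decidability and Complexity of Deduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mathcal{SEC}$ model of Baget and Mugnier, an existential rule is an optional action that may be repeated. A goal is deducible if some sequence of actions reaches it without violating a constraint. We ask which decidable classes of existential rules stay decidable under this reading when the constraints are negative. Finite expansion sets do not, contrary to a claim of Baget and Mugnier: range restricted rules and one logically valid rule already give an undecidable problem. The right termination condition is finiteness of the Skolem chase. It is sufficient, and it is necessary if decidability is to survive the addition of bookkeeping predicates to the rules. For weakly acyclic, weakly sticky and weakly frontier-guarded rules, deduction is 2ExpTime-complete, and ExpTime-complete in data complexity. It becomes undecidable when weakly acyclic rules are combined with weakly guarded rules, with one positive constraint, or with one inference rule.

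## 1. Introduction

Baget and Mugnier (2002) gave two readings to a conceptual graph rule. An *inference rule* states implicit knowledge, so all its applications count. An *evolution rule* describes an action, so one chooses which applications to perform. The readings differ once constraints are present. Their model $\mathcal{SEC}$ asks whether evolution rules can lead from an initial fact to a goal through consistent worlds.

The first reading grew into the theory of existential rules. Its decidable classes rest on termination, guardedness or stickiness (Baget, Leclère, Mugnier, & Salvat, 2011; Calì, Gottlob, & Pieris, 2012; Calì, Gottlob, & Kifer, 2013). As far as we know, nobody has asked which of these classes stay decidable under the second reading. We study this question for negative constraints, that is, for forbidden patterns.

Baget and Mugnier state two positive results. For range restricted rules of bounded arity and negative constraints, deduction is $\Sigma_2^P$-complete (their Theorem 14). For *finite expansion sets*, deduction is said to be decidable (their Property 9). The second statement is false, and we determine what should replace it.

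1. **Finite expansion is not enough.** Adding one tautology to a set of range restricted rules can make deduction undecidable (Theorem 1).
2. **A finite Skolem chase is the exact condition, up to annotation.** An annotation adds bookkeeping predicates that have no effect on the original ones. A fact and a rule set have a finite Skolem chase if and only if deduction is decidable for all annotations and all negative constraints (Theorem 7).
3. **The main syntactic classes stay decidable.** For weakly acyclic, weakly sticky and weakly frontier-guarded rules, deduction is 2ExpTime-complete, and ExpTime-complete in data complexity (Theorems 8 and 10). Without constraints, the first two classes have polynomial data complexity.
4. **Small extensions are undecidable.** Weakly acyclic rules do not tolerate one range restricted positive constraint or inference rule (Theorem 3), or a subsequent layer of weakly guarded rules (Theorem 4).

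The decidability results cannot come from listing the worlds. Two weakly acyclic rules suffice to generate every finite graph. Instead, we unfold a successful derivation into a tree-like one whose result projects into the original result. The difficulty is that two branches which share a created object must also share the application that created it.

The same method applies to a problem that does not mention evolution rules. Containment of an ontology-mediated query in a union of conjunctive queries is 2ExpTime-complete for weakly sticky rules and undecidable for weakly guarded rules (Theorem 9).

Section 2 gives the definitions, and Section 3 the undecidability results. Section 4 develops the unfolding and a decision procedure for tree-like derivations. Section 5 draws the consequences for decidability and complexity. Section 6 discusses related works.

## 2. Basic Notions: the $\mathcal{SEC}$ Model

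### 2.1 Definitions and Notations

We write simple conceptual graphs as sets of atoms. A type hierarchy is compiled away by adding all supertypes to facts and rule conclusions. Conversely, a set of atoms is a simple graph over a flat support (Baget & Mugnier, 2002, Properties 1 and 2).

A *fact* is a finite set of atoms whose terms are constants or variables. A *projection* from $A$ to $B$ is a substitution $h$ of the variables of $A$ with $h(A)\subseteq B$. We write $A\ge B$ when one exists. The irredundant form $irr(A)$ is the smallest retract of $A$.

A *rule* $R$ has a hypothesis $hyp(R)$ and a conclusion $con(R)$, both finite sets of atoms. Variables common to both form the *frontier*. Variables that occur only in the conclusion are *existential*. A rule without existential variables is *range restricted*.

**Definition 1 (Derivation)** *An application to a fact $W$ is a pair $a=(R_a,h_a)$, where $h_a$ projects $hyp(R_a)$ to $W$ and maps the existential variables of $R_a$ injectively to new variables. These are the* nulls *created by $a$. The application adds $h_a(con(R_a))$ to $W$. A derivation from $G$ is a finite sequence of successive applications. The facts that it goes through are its* worlds.

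The terms of $G$ and the constants of the input are the *initial terms*. They are never called nulls.

A *negative constraint* is a fact $C$, and $W$ violates it if $C\ge W$. A *positive constraint* has the form of a rule, and $W$ violates it if $irr(W)$ is not a model of that rule. Constraints are negative everywhere except in Theorem 3.

**Definition 2 (Deduction)** *Let $G$ and $Q$ be facts, $\mathcal E$ a finite set of rules and $\mathcal C$ a finite set of constraints. A* solution *is an $\mathcal E$-derivation from $G$ in which no world violates a constraint and $Q$ projects to the last world. The goal $Q$ is* deducible *from $(G,\mathcal E,\mathcal C)$ if there is a solution.*

With negative constraints, only the last world needs checking. With $\mathcal C=\emptyset$, deduction is logical entailment. *Data complexity* refers to fixed $\mathcal E$, $\mathcal C$ and $Q$.

The model $\mathcal{SREC}$ also has a set $\mathcal R$ of inference rules. For negative constraints, its definition amounts to the following: $Q$ is deducible if some $(\mathcal R\cup\mathcal E)$-derivation leads to a world $W$ such that $Q\ge W$ and no world $\mathcal R$-derivable from $W$ violates a constraint.

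### 2.2 A Note on Repeated Applications

As in Definitions 8 and 12 of Baget and Mugnier, a rule may be applied twice with the same projection. This can be necessary. Take the fact $project(p)$ and the rules

$$project(x)\to\exists z\ member(z,x),\qquad member(z,x)\to writes(z,x),\qquad member(z,x)\to reviews(z,x).$$

Forbid $\{writes(z,x),reviews(z,x)\}$. The goal $\{writes(y,p),reviews(y',p)\}$ is deducible, but only by applying the first rule twice.

In their Section 7, Baget and Mugnier discard such repetitions. The example shows that this changes the problem. Our undecidability and hardness results hold under both conventions, because the solutions built in the reductions need no repetition. Our upper bounds are for Definition 2, where repetition is allowed.

We will often use the rule

$$N:\qquad node(x)\to\exists z\ node(z).$$

Applied each time to the latest node, it supplies any number of nodes without repetition.

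### 2.3 Classes of Rules

**Termination.** A rule set is a *finite expansion set* (f.e.s.) if from every fact one can derive a world $W$ such that every application to $irr(W)$ gives an equivalent fact. It suffices that some derivable world be a model of the rules. The *restricted chase* applies a rule only where it is not already satisfied. The *Skolem chase* applies each rule once for every assignment of its frontier that extends to a projection of the hypothesis.

Give depth 0 to the initial terms. The nulls created by an application have depth one more than the greatest depth of its frontier values, or depth 1 if the frontier is empty. Every world projects to the Skolem chase by a map that preserves depth, and that chase has finitely many terms of each depth. So the Skolem chase of $(G,\mathcal E)$ is finite if and only if depth is bounded over all derivations from $G$. If it is finite for every $G$, the bound depends only on $\mathcal E$ (Marnette, 2009).

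**Acyclicity.** A *position* is a predicate together with an argument index. From each hypothesis position of a frontier variable $x$, draw an edge to each conclusion position of $x$. Draw also a *special* edge to each position of an existential variable of the same rule. The *rank* of a position is the supremum of the number of special edges on paths that end there. A set is *weakly acyclic* if all ranks are finite (Fagin, Kolaitis, Miller, & Popa, 2005).

A finite rank is at most the number of positions. By induction on derivations, a term at a position of rank $\rho$ has depth at most $\rho+1$. The rule $N$ has an empty frontier, so it contributes no edge.

**Stickiness.** Rename the rules apart. Let $U$ be the largest set of hypothesis variables such that, for every $x\in U$ and every atom $\gamma$ in the conclusion of its rule:

- $x$ occurs in $\gamma$;
- in every hypothesis atom, of any rule, with the predicate of $\gamma$, some position that $x$ has in $\gamma$ holds a constant or a member of $U$.

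These are the unmarked variables of Calì et al. (2012). A set is *weakly sticky* if every variable that occurs at least twice in a hypothesis belongs to $U$ or occurs there at a position of finite rank. Weakly acyclic sets and sticky sets are weakly sticky.

**Guardedness.** Call a variable *harmful* if all its hypothesis positions are affected. Here the *affected* positions form the least set that contains the positions of existential variables and the conclusion positions of harmful variables. Only harmful variables can be matched with nulls.

A set is *weakly guarded* if the harmful variables of each rule lie in one hypothesis atom (Calì et al., 2013). It is *weakly frontier-guarded* if this holds for the harmful frontier variables (Baget, Mugnier, Rudolph, & Thomazo, 2011).

**Rewritability.** A set is a *finite unification set* (f.u.s.) if, for each goal, entailment from a fact is expressed by a finite union of conjunctive queries.

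## 3. Undecidable Cases

### 3.1 A Common Reduction

Fix a Turing machine with an undecidable language $L\subseteq\{0,1\}^*$. Its accepting computations, suitably written, form the intersection of two context-free languages (Hopcroft & Ullman, 1979, Section 8.6). Append an end marker $\dashv$. We obtain an alphabet $\Gamma$, context-free languages $L_1,L_2\subseteq\Gamma^*$ and a computable map $m\mapsto\hat m$, giving the initial configuration followed by a separator, such that:

- every word of $L_1\cup L_2$ contains $\dashv$ exactly once, at its end, and $\hat m$ does not contain $\dashv$;
- $m\in L$ if and only if $\hat m$ is a prefix of a word of $L_1\cap L_2$.

Read an atom $e_\sigma(x,y)$ as an edge labelled $\sigma\in\Gamma$. Take grammars for $L_1$ and $L_2$ in Chomsky normal form, with disjoint nonterminals and start symbols $S_1$ and $S_2$. Let $\mathcal P$ contain one rule for each production $A\Rightarrow\sigma$ or $A\Rightarrow A'A''$:

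$$e_\sigma(x,y)\to A(x,y),\qquad A'(x,y)\wedge A''(y,z)\to A(x,z).$$

For $\hat m=\sigma_1\dots\sigma_j$, let

$$Q_m=\{e_{\sigma_1}(x_0,x_1),\dots,e_{\sigma_j}(x_{j-1},x_j),\ S_1(x_0,y_1),\ S_2(x_0,y_2)\}.$$

Call a fact *deterministic* if, for any two walks with the same origin, the label of one is a prefix of the label of the other. This holds in particular when no term has two outgoing edges.

**Property 1** *Suppose that only the rules of $\mathcal P$ produce nonterminal atoms.*

1. *If $Q_m$ projects to a deterministic world, then $m\in L$.*
2. *If $m\in L$, there is a word $\omega$ such that $\mathcal P$ leads from any world with a walk labelled $\omega$ to a world to which $Q_m$ projects.*

*Proof:* By induction, an atom $A(t,t')$ is witnessed by a walk from $t$ to $t'$ whose label is generated by $A$. Conversely, every such walk allows $A(t,t')$ to be derived.

For item 1, the image of $x_0$ is the origin of walks labelled $\hat m$, $\omega_1\in L_1$ and $\omega_2\in L_2$. Determinism and the end marker force $\omega_1=\omega_2$, and make $\hat m$ a prefix of this word. For item 2, take a word of $L_1\cap L_2$ with prefix $\hat m$. □

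To prove undecidability, it is therefore enough to ensure two things. Consistent worlds must be deterministic, and a walk with any given label must be consistently derivable.

### 3.2 Finite Expansion Sets

**Theorem 1 (One valid rule)** *There is a knowledge base $(G,\mathcal E,\mathcal C)$, with negative constraints, whose set of deducible goals is undecidable, and in which $\mathcal E$ consists of range restricted rules and one logically valid rule. In particular, every subset of $\mathcal E$ is a f.e.s., and every restricted chase with $\mathcal E$ halts.*

*Proof:* Let $G=\{r(o,o)\}$. The rules are those of $\mathcal P$, the rules $r(x,z)\to e_\sigma(z,x)$ for $\sigma\in\Gamma$, and

$$T:\qquad r(x,y)\wedge r(y,y)\to\exists z\ \big(r(x,z)\wedge r(z,y)\big).$$

Taking $z=y$ shows that $T$ is valid. So the restricted chase never applies it, and saturating any fact with the other rules gives a finite model.

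Forbid $\{e_\sigma(z,x),r(z,z)\}$ for all $\sigma$, and $\{e_\sigma(z,x),e_\tau(z,x')\}$ for $\sigma\ne\tau$.

The only $r$-loop in any world is on $o$, so every application of $T$ maps $y$ to $o$. Each null thus has exactly one $r$-predecessor. In a consistent world, $o$ has no outgoing edge and each null has at most one. Such a world is deterministic.

Conversely, $T$ builds $r$-paths of distinct nulls of any length. Read backwards, such a path can be labelled with any word. Property 1 shows that $Q_m$ is deducible if and only if $m\in L$. □

This refutes the decidability claims in the second and third items of Property 9 of Baget and Mugnier. Their proof infers that the tree of derivations is finite. This inference is sound when applications are not repeated and the fact has a finite closure, but it fails for finite expansion sets in general.

One might hope to recover the claim by reducing each world to its irredundant form, which would disable $T$. The next construction is not affected by that change.

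**Property 2** *Deduction with one negative constraint is undecidable for rule sets that are both f.e.s. and f.u.s.*

*Proof:* Entailment is undecidable for sets $\mathcal E_0$ of constant-free rules with nonempty hypotheses (Baget & Mugnier, 2002, Theorem 5). Take a new predicate $dom$. For each predicate $p$ of $\mathcal E_0$ and each argument index $i$, add the rules

$$p(x_1,\dots,x_r)\to dom(x_i),\qquad dom(x_1)\wedge\dots\wedge dom(x_r)\to p(x_1,\dots,x_r).$$

Starting from any fact, apply all rules of the first kind and then all rules of the second kind. Every $p$ becomes total on $dom$ and holds nowhere else, so the result is a model of the enlarged set. This set is therefore a f.e.s. Unfolding a goal through the two rounds shows that it is a f.u.s.

Now forbid $\{dom(x)\}$. If the initial fact does not mention $dom$, the consistent derivations are exactly the $\mathcal E_0$-derivations. □

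### 3.3 Rules with an Infinite Skolem Chase

The rule $T$ creates long chains in which each null has a unique parent. Every infinite Skolem chase contains such chains, although the vocabulary may not display them.

**Definition 3 (Annotation)** *Call a predicate* new *if it occurs neither in $G$ nor in $\mathcal E$. An annotation of $\mathcal E$ is obtained by two kinds of additions:*

- *to the conclusion of a rule, atoms with new predicates on variables already in that conclusion;*
- *to the rule set, range restricted rules whose conclusions use only new predicates.*

Erasing the additions from an annotated derivation leaves an $\mathcal E$-derivation with the same nulls at the same depths. So annotation preserves finiteness of the Skolem chase.

**Theorem 2** *If the Skolem chase of $(G,\mathcal E)$ is infinite, there are an annotation $\mathcal E'$ and negative constraints $\mathcal C$ such that the set of goals deducible from $(G,\mathcal E',\mathcal C)$ is undecidable.*

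*Proof:* For each rule, each existential variable $z$ of it and each frontier variable $x$ of it, take a new predicate $p$ and add $p(z,x)$ to the conclusion. A null is created only once, so each $p$ is a partial function in every world.

Add $\mathcal P$, written with new predicates, and the rules

$$p(z,x)\to e_\sigma(z,x)\wedge mark_{p,\sigma}(z).$$

Forbid two different marks on the same term. In a consistent world, no term then has two outgoing edges.

A null of depth $j+1\ge2$ is linked by some $p$ to a null of depth $j$. Since depth is unbounded, arbitrarily long chains of distinct linked nulls can be derived. Such a chain can be labelled with any word, using at most one mark per null. Property 1 concludes. □

### 3.4 Extensions of Weakly Acyclic Rules

We will see that weakly acyclic rules with negative constraints are decidable. The next two theorems limit how far this can be extended.

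**Theorem 3 (One positive constraint or inference rule)** *There are a knowledge base with weakly acyclic evolution rules and negative constraints, and a range restricted rule $R_{eq}$, with the following property. Adding $R_{eq}$, either as a positive constraint or as an inference rule, makes the set of deducible goals undecidable.*

*Proof:* Let $G=\{node(o),eq(o,o)\}$. The evolution rules are those of $\mathcal P$ and

$$node(x)\to\exists z\,\big(node(z)\wedge eq(z,z)\big),\qquad node(x)\wedge node(y)\to e_\sigma(x,y)\wedge s(x,y).$$

Forbid $\{eq(x,x'),e_\sigma(x,y),e_\tau(x',y')\}$ for $\sigma\neq\tau$, and let

$$R_{eq}:\qquad eq(x,x')\wedge s(x,y)\wedge s(x',y')\to eq(y,y').$$

Suppose that $R_{eq}$ is a positive constraint. The relation $eq$ is the identity in every world $W$, and hence in its retract $irr(W)$. If $W$ is consistent, no term of $irr(W)$ has two outgoing edges. Since $W\ge irr(W)$, the world $W$ is deterministic.

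Suppose that $R_{eq}$ is an inference rule. After saturation, $eq$ relates the ends of any two walks with the same origin and length. The negative constraints force their next letters to agree. Consistent worlds are again deterministic.

Conversely, create distinct nodes, join them in a path with the desired label, and apply $\mathcal P$. In each world, and in its irredundant form, $s$ is a partial function and $eq$ is the identity. So $R_{eq}$ is satisfied throughout and no constraint is violated. Property 1 concludes. □

**Theorem 4 (Acyclicity followed by guardedness)** *There are a weakly acyclic set $\mathcal E_0$ and a weakly guarded set $\mathcal E_1$, whose conclusions use no predicate of $\mathcal E_0$, such that deduction with $\mathcal E_0\cup\mathcal E_1$ and one negative constraint is undecidable.*

Entailment is decidable for any such union: compute the Skolem chase of $\mathcal E_0$, then reason with $\mathcal E_1$.

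*Proof:* Let $G=\{node(o)\}$. Let $\mathcal E_0$ consist of $N$ and $node(u)\wedge node(v)\to neq(u,v)$. Forbid $\{neq(u,u)\}$.

Give every atom of $\mathcal P$ and of $Q_m$ one more variable $x$ as first argument. It will stand for a list of edges. The set $\mathcal E_1$ consists of the modified $\mathcal P$ and the following rules, for all $\sigma$:

1. $node(x)\wedge node(u)\to free(x,u)$;
2. $free(x,u)\wedge node(v)\to\exists z\,\big(cons(z,x,u)\wedge e_\sigma(z,u,v)\big)$;
3. $cons(z,x,u)\wedge free(x,u')\wedge neq(u,u')\to free(z,u')$;
4. $cons(z,x,u)\wedge e_\sigma(x,u',v)\to e_\sigma(z,u',v)$.

In $\mathcal E_1$, only the list variables $x$ and $z$ can be harmful. So $\mathcal E_1$ is weakly guarded.

When rule 2 creates $z$, define $E(z)=E(x)\cup\{(u,\sigma,v)\}$. For all other terms let $E$ be empty. In a consistent derivation $neq$ is irreflexive, and induction on the applications gives two invariants:

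- $e_\sigma(x,u,v)$ implies $(u,\sigma,v)\in E(x)$;
- $free(x,u)$ implies that no edge of $E(x)$ leaves $u$.

Hence no $E(x)$ has two edges with the same origin. Apply Property 1 to the atoms with a fixed first argument. It shows that $m\in L$ whenever $Q_m$ is deducible.

Conversely, let $\omega=\sigma_1\dots\sigma_j$. Create distinct nodes $v_0,\dots,v_j$ and relate distinct ones by $neq$. Put $x_0=o$ and derive all atoms $free(x_0,v_i)$. For $i=1,\dots,j$, use rule 2 to create $x_i$ from $x_{i-1}$ with the edge $(v_{i-1},\sigma_i,v_i)$. Rule 3 keeps $v_i,\dots,v_j$ free, and rule 4 copies the earlier edges. The list $x_j$ carries a walk labelled $\omega$, as Property 1 requires. □

## 4. Derivations of Bounded Width

From now on, $n$ is the size of the input $(G,\mathcal E,\mathcal C,Q)$. The number $k\ge2$ bounds the number of atoms and the number of variables in each rule, in each constraint and in $Q$.

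**Definition 4 (Width)** *A derivation has width at most $w$ if there is a finite tree whose nodes carry sets of at most $w$ nulls, called* bags*, such that:*

- *for each application $a$, some bag contains all nulls of $h_a(con(R_a))$;*
- *the nodes whose bags contain a given null are connected.*

Initial terms are not counted. A null is *joined* if, in some application, it is the value of a variable that occurs at least twice in the hypothesis.

### 4.1 Unfolding a Solution

**Theorem 5 (Unfolding)** *Let the constraints be negative. Let $D$ be a solution with last world $W$, and let $\pi$ project $Q$ to $W$. Suppose that every joined null has depth at most $d$ or occurs in $\pi(Q)$. Then there is a solution of width at most $k^{d+5}$.*

We rebuild $D$ backwards from the goal. Each time an atom is needed we derive it afresh, sharing only a bounded number of applications with the rest of the construction.

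*Proof:* Append to $D$ an application $a_Q$, according to $\pi$, of the rule with hypothesis $Q$ and empty conclusion. Call a null *tracked* if it has depth at most $d$ or occurs in $\pi(Q)$. In every application, including $a_Q$, a variable that occurs twice in the hypothesis has a tracked or initial value.

*Closed sets.* A set of applications of $D$ is *closed* if, with each member $b$, it contains the creators of the tracked frontier values of $b$. The intersection of two closed sets is closed. Let $K_a$ be the least closed set that contains the creators of the tracked nulls of $h_a(hyp(R_a))$. All members of $K_a$ precede $a$.

At most $k$ members of $K_a$ create a null of $\pi(Q)$. Their frontier values and the hypothesis values of $a$ include at most $k^2+k$ nulls. Every other member is reached from one of these nulls, of depth at most $d$, by passing alternately to a creator and to one of its frontier values. Depth decreases along the way, so each starting null accounts for at most $1+k+\dots+k^{d-1}\le k^d$ members. Therefore

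$$|K_a|\le k+(k^2+k)k^d.$$

*Copies and contexts.* We build a derivation $D'$ from $G$ by appending applications, together with a map $\theta$ that fixes the initial terms. Each appended application $a'$ is a *copy* of some application $a$ of $D$. This means that it uses the same rule and that $\theta\circ h_{a'}=h_a$. On existential variables, this equation defines $\theta$ for the new nulls. Thus $\theta$ maps nulls to nulls and projects every world of $D'$ to $W$.

A *context* is a map $\mu$ that assigns to each member $b$ of a closed set a copy $\mu(b)$ already in $D'$. If $b\in\operatorname{dom}\mu$ creates the tracked null $t=h_b(z)$, put $\mu(t)=h_{\mu(b)}(z)$. We require, for every $b\in\operatorname{dom}\mu$,

$$h_{\mu(b)}(x)=\mu(h_b(x))\quad\text{for each frontier variable $x$ with $h_b(x)$ tracked.}\tag{1}$$

The restriction of $\mu$ to $\operatorname{dom}\mu\cap K_b$ is again a context. We denote it by $\mu|b$.

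*The construction.* For a context $\mu$ with $\operatorname{dom}\mu\subseteq K_a$, the procedure $\mathrm{Copy}(a,\mu)$ extends $D'$ and returns a copy $a'$ of $a$ such that

$$h_{a'}(x)=\mu(h_a(x))\quad\text{for each hypothesis variable $x$ with $\mu(h_a(x))$ defined.}\tag{2}$$

It calls itself only on applications that precede $a$. So it terminates, and we may assume (2) for the recursive calls. Changes to $\mu$ are local to the current call.

**Step 1: extend $\mu$ to $K_a$.** Take the applications $b\in K_a\setminus\operatorname{dom}\mu$ in the order of $D$, and set $\mu(b)=\mathrm{Copy}(b,\mu|b)$.

The creators of the tracked frontier values of $b$ lie in $K_a$ and precede $b$, so they are already in the domain. They also lie in $K_b$. Hence (2) for this call gives (1) for $b$, and $\mu$ remains a context.

**Step 2: obtain the hypothesis atoms.** For each $\beta\in hyp(R_a)$, let $\alpha=h_a(\beta)$. If $\alpha\in G$, put $\beta'=\alpha$. Otherwise choose $b$ before $a$ and $\gamma\in con(R_b)$ with $h_b(\gamma)=\alpha$, and put $\beta'=h_{b'}(\gamma)$, where

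$$b'=\begin{cases}\mu(b)&\text{if }b\in K_a,\\ \mathrm{Copy}(b,\mu|b)&\text{otherwise.}\end{cases}$$

The atom $\beta'$ belongs to the current world of $D'$, and $\theta(\beta')=\alpha$. In particular, $\beta'$ agrees with $\alpha$ wherever $\alpha$ has an initial term.

We claim that $\beta'$ has $\mu(t)$ wherever $\alpha$ has a tracked null $t$. The creator $c$ of $t$ lies in $K_a$. If $c=b$, the claim is the definition of $\mu(t)$. Otherwise this position of $\gamma$ holds a frontier variable. If $b\in K_a$, the claim is then (1). If $b\notin K_a$, it is (2) for the recursive call, since $c\in K_a\cap K_b$.

**Step 3: apply the rule.** A repeated variable of $hyp(R_a)$ has a tracked or initial value. By Step 2, all its occurrences receive the same term in the atoms $\beta'$, and constants are preserved. So there is a substitution $h'$ with $h'(\beta)=\beta'$ for every $\beta$. Apply $R_a$ according to $h'$ and return this application. It is a copy of $a$ and satisfies (2).

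Now run $\mathrm{Copy}(a_Q,\emptyset)$ and remove the final application, which adds nothing. That application shows that $Q$ projects to the last world $W'$ of $D'$. Since $W'\ge W$, no negative constraint projects to $W'$. So $D'$ is a solution.

*Width.* We use the tree of recursive calls. An application of $D'$ is *visible* at a call in three cases: the call returns it, it is a value of the call's context after Step 1, or it is returned to the call in Step 2. The bag of a call consists of the nulls in the conclusions of its visible applications. Its size is at most

$$k\,(1+|K_a|+k)\le k^{d+1}(1+3k+k^2)\le k^{d+5}.$$

An application $e$ of $D'$ is visible at the call that returns it and at the parent of that call. Any other call at which it is visible inherited it in a context from its own parent, where it is also visible. So the calls at which $e$ is visible form a subtree $T_e$.

Suppose that a null $t$ occurs in the conclusion of $e$ but is not created by $e$. Then $t$ is a frontier value of $e$, so it occurs in one of the atoms $\beta'$ of the call that returns $e$. That atom is in the conclusion of an earlier application $e_1$ visible at the same call. Hence $T_e$ meets $T_{e_1}$. By induction along $D'$, the calls whose bags contain $t$ are connected. □

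### 4.2 Searching for a Solution of Bounded Width

We use two-way alternating parity automata on finite binary trees. They are closed under intersection and complement with linear growth in the number of states. For $s$ states, emptiness is decidable in time $2^{s^{O(1)}}$ times a polynomial in the size of the alphabet (Vardi, 1998; see also Cosmadakis, Gaifman, Kanellakis, & Vardi, 1988).

**Theorem 6** *For arbitrary rules and negative constraints, the existence of a solution of width at most $w$ is decidable in time $2^{(n+w)^{O(k)}}$.*

*Proof:* *Codes.* A *code* is a finite binary tree. Each node carries at most $w$ *active names* from $\{1,\dots,2w\}$, and possibly one *step* $(R,g)$. Here $R\in\mathcal E$, and $g$ maps the variables of $con(R)$ to active names or initial terms. It maps the existential variables injectively to names.

A name, together with a maximal connected set of nodes at which it is active, denotes a null. So each step denotes a set of atoms $g(con(R))$. Let $W$ be the union of $G$ and these sets.

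The *justified* steps form the least set $J$ with the following property: a step $(R,g)$ is in $J$ whenever the restriction of $g$ to the frontier extends to a projection of $hyp(R)$ into $G$ and the atoms of $J$. A code is *good* if:

1. no null is the value of an existential variable in two different steps;
2. every step is justified;
3. $Q$ projects to $W$, and no constraint does.

A solution of width at most $w$ has a good code. Duplicate bags until the tree is binary and each application has its own node. Then name the nulls from the root down, giving different names to different nulls in equal or adjacent bags.

Conversely, list the steps of a good code in an order in which they enter $J$. The frontier values of a step occur in earlier atoms. So, by induction, every null in the atoms of the steps listed so far is an existential value of one of them. By condition 1, the existential values of the next step are new. The list is therefore a derivation with last world $W$ and width at most $w$. By condition 3, it is a solution.

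*Testing projections.* The automaton has states $(A,g)$. Here $A$ is a subset of a hypothesis, of a constraint or of $Q$, tagged with its origin. The map $g$ sends some variables of $A$ to names or initial terms. At a node $v$, the automaton accepts if $A$ is empty. Otherwise it chooses one of these moves:

- Extend $g$ to one more variable, using an active name or an initial term.
- Split $A$ into two parts whose common variables are in the domain of $g$. Continue with both parts, restricting $g$ to each.
- Go to a neighbor at which all names in the range of $g$ are active.
- If $A=\{\alpha\}$, $g$ is total and $g(\alpha)\in G$, accept.
- If $A=\{\alpha\}$, $g$ is total and $g(\alpha)$ is an atom of the step at $v$, then enter a state $just$ when $A$ comes from a hypothesis, and accept otherwise.

In state $just$, at a step $(R,g)$, the automaton continues with $hyp(R)$ and the restriction of $g$ to the frontier. Only finite runs are accepting.

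We claim that $just$ accepts exactly at the justified steps, and that $(A,g)$ accepts exactly when $g$ extends to a projection of $A$. The target is $W$ when $A$ comes from $Q$ or from a constraint. It is $G$ with the atoms of $J$ when $A$ comes from a hypothesis. Soundness follows by induction on the run.

For completeness, fix such a projection, and choose a step for each image atom outside $G$. At $v$, extend $g$ to all variables whose values are initial or active at $v$. Split off, one by one, the atoms found in $G$ or at $v$. Group the others by the neighbor of $v$ that leads to their chosen step.

By connectedness, a null shared by two groups is active at $v$, so these splits are allowed. For the same reason, a null of a group that is active at $v$ is also active at the corresponding neighbor. Each group can therefore move closer to its steps, and the process ends. For hypotheses, choose steps that entered $J$ earlier and use induction on the construction of $J$. This proves the claim.

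*Testing goodness.* Condition 2 is checked by starting $just$ at every step. Condition 3 uses the state $(Q,\emptyset)$ and the complements of the automata started in $(C,\emptyset)$, for $C\in\mathcal C$. A failure of condition 1 is detected with $O(w)$ states, by following one name along the path between two steps.

The resulting automaton has $(n+w)^{O(k)}$ states, and its alphabet has size at most $2^{2w}(n+w)^{O(k)}$. An emptiness test gives the stated bound. □

## 5. Decidable Cases and their Complexity

### 5.1 Rules with a Finite Skolem Chase

**Theorem 7 (Characterization)** *For a fact $G$ and a rule set $\mathcal E$, the following are equivalent:*

1. *The Skolem chase of $(G,\mathcal E)$ is finite.*
2. *For every annotation $\mathcal E'$ of $\mathcal E$ and every finite set $\mathcal C$ of negative constraints, the set of goals deducible from $(G,\mathcal E',\mathcal C)$ is decidable.*

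*Moreover, one algorithm decides deduction with negative constraints on all inputs whose Skolem chase is finite.*

*Proof:* The algorithm computes the Skolem chase and the greatest depth $d$ of its terms. No derivation has a deeper null. By Theorem 5, if there is a solution, there is one of width at most $k^{d+5}$. Theorem 6 decides whether this is so.

Annotation preserves finiteness of the Skolem chase, so 1 implies 2. Theorem 2 gives the converse. □

### 5.2 Weakly Sticky and Weakly Frontier-Guarded Rules

These two classes allow an infinite Skolem chase. There is no conflict with Theorem 7, because they are not closed under annotation.

**Theorem 8 (Upper bounds)** *With negative constraints, deduction is in 2ExpTime for weakly sticky sets and for weakly frontier-guarded sets. Its data complexity is in ExpTime for these sets, and for every set whose Skolem chase is finite on all facts.*

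*Proof:* *Weakly sticky sets.* Take a shortest solution and a projection $\pi$ of $Q$ to its last world. Every application has a conclusion atom that lies in $\pi(Q)$ or is used by a later application, since otherwise it could be deleted.

Suppose that a variable of $U$ takes a null value $t$ in some application. We show by backward induction that $t$ occurs in $\pi(Q)$. The conclusion atom just mentioned contains $t$. If that atom lies in $\pi(Q)$, we are done. Otherwise a later application matches it with a hypothesis atom. By the definition of $U$, and since $t$ is not a constant, a variable of $U$ takes the value $t$ in that later application.

So every joined null occurs in $\pi(Q)$ or at a position of finite rank. In the second case, its depth is at most one more than the number of positions of $\mathcal E$. Theorem 5 gives a width $w$ that is at most exponential in a polynomial of $n$ and does not depend on $G$.

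*Weakly frontier-guarded sets.* The nulls among the frontier values of an application lie in one atom, and hence in the conclusion of one earlier application. Give each application the bag of the nulls in its conclusion. Attach it to that earlier application, or to an empty root if no frontier value is a null. This shows that every derivation has width at most $k$.

*Finite Skolem chase on all facts.* The depth bound does not depend on $G$, so neither does the width given by Theorem 5.

In each case, Theorem 6 gives the stated bounds. □

### 5.3 Relationships with Query Containment

An *ontology-mediated query* $(S,\Sigma,Q)$ consists of a set $S$ of database predicates, a rule set $\Sigma$ and a goal $Q$. Let $\mathcal U$ be a union of Boolean conjunctive queries over $S$. The query is *contained* in $\mathcal U$ if every finite ground fact over $S$ that entails $Q$ under $\Sigma$ satisfies $\mathcal U$. For range restricted $\Sigma$, this problem is 2ExpTime-complete (Chaudhuri & Vardi, 1997).

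**Theorem 9 (Containment)** *Containment in a union of Boolean conjunctive queries is 2ExpTime-complete for weakly sticky $\Sigma$. It is undecidable for weakly guarded $\Sigma$, even when $\mathcal U$ is a single atom.*

*Proof:* Obtain $\Sigma'$ and $Q'$ by priming all predicates. Let $G$ contain $node(o)$ and $node(c)$ for every constant $c$ of the input. Let $\mathcal E$ consist of $\Sigma'$, the rule $N$ and, for each $p\in S$,

$$node(x_1)\wedge\dots\wedge node(x_r)\to p(x_1,\dots,x_r)\wedge p'(x_1,\dots,x_r).$$

Take the members of $\mathcal U$ as negative constraints.

The $S$-atoms of a solution for $Q'$, with nulls read as new constants, form a counterexample to containment. Conversely, the added rules can build a copy of any counterexample, from which $\Sigma'$ derives $Q'$. So containment fails if and only if $Q'$ is deducible.

The added rules repeat no variable in a hypothesis. They change neither the ranks nor the unmarked variables of $\Sigma'$. Hence $\mathcal E$ is weakly sticky when $\Sigma$ is, and Theorem 8 applies. Hardness comes from the range restricted case.

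For undecidability, take $S=\{node,neq\}$, the set $\mathcal E_1$ of Theorem 4 and the query $neq(u,u)$. The invariants in that proof hold over any fact on $S$ in which $neq$ is irreflexive. So $(S,\mathcal E_1,Q_m)$ is contained in this query if and only if $m\notin L$. □

### 5.4 Lower Bounds

With range restricted rules alone, the data complexity is in NP: one guesses a derivation of polynomial length. The single rule $N$ raises it to ExpTime.

**Theorem 10 (Lower bounds)** *Deduction with negative constraints is 2ExpTime-hard, and ExpTime-hard in data complexity, for sets consisting of $N$ and range restricted rules. Consequently it is 2ExpTime-complete, and ExpTime-complete in data complexity, for weakly acyclic, weakly sticky and weakly frontier-guarded sets.*

*Proof:* For 2ExpTime-hardness, apply the reduction of Theorem 9 to range restricted $\Sigma$.

For data complexity, fix an alternating Turing machine that works in linear space and accepts an ExpTime-complete language. Such a machine exists by Chandra, Kozen and Stockmeyer (1981) and padding. Assume that each non-halting configuration has two successors. On a given input, the configurations are words of a common length $\ell$ over a fixed alphabet.

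Each of the following relations is recognized by a fixed finite automaton that reads its arguments in parallel:

- $Acc(c)$: the configuration $c$ is accepting;
- $Ex(c,c')$: $c$ is existential and $c'$ is a successor of it;
- $Un(c,c',c'')$: $c$ is universal and $c',c''$ are its two successors.

The fact $G$ contains $first(1)$, $end(\ell+1)$ and $succ(i,i+1)$ for $1\le i\le\ell$. It also contains $node(o)$, $start(o)$ and atoms $cell_\sigma(o,i)$ that spell the initial configuration.

We include $N$ and the rules $node(z)\wedge succ(i,j)\to cell_\sigma(z,i)$. We forbid $\{cell_\sigma(z,i),cell_\tau(z,i)\}$ for $\sigma\ne\tau$.

Let $X$ be one of the three relations, of arity $r$, and write $\bar z=z_1,\dots,z_r$. Use the states of its automaton as new predicates. For the initial state $q_0$, each transition from $q$ to $q'$ on $(\sigma_1,\dots,\sigma_r)$, and each final state $f$, include

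$$node(z_1)\wedge\dots\wedge node(z_r)\wedge first(i)\to q_0(\bar z,i),$$
$$q(\bar z,i)\wedge succ(i,j)\wedge cell_{\sigma_1}(z_1,i)\wedge\dots\wedge cell_{\sigma_r}(z_r,i)\to q'(\bar z,j),$$
$$f(\bar z,i)\wedge end(i)\to X(\bar z).$$

Finally, include

$$Acc(z)\to win(z),\qquad Ex(z,z')\wedge win(z')\to win(z),$$
$$Un(z,z',z'')\wedge win(z')\wedge win(z'')\to win(z).$$

The goal is $\{start(z),win(z)\}$. Only $G$ depends on the input.

In a consistent world, a node has at most one letter at each position. So $X(\bar z)$ is derived only if its arguments carry complete words that stand in the relation $X$. By induction, if $win(z)$ is derived and $z$ carries a configuration, the machine accepts from that configuration. A solution therefore implies acceptance.

Conversely, suppose that the machine accepts. Create a node for each non-initial configuration of an accepting computation tree, and write that configuration on it. Then derive $win$ from the leaves up. This is a solution.

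These rule sets are weakly acyclic, and hence weakly sticky. For weakly frontier-guarded sets, both lower bounds already hold without constraints, for weakly guarded rules (Calì et al., 2013). Theorem 8 gives the matching upper bounds. □

| Evolution rules | General case | Data complexity |
|---|---|---|
| weakly acyclic | 2ExpTime-complete | ExpTime-complete |
| weakly sticky | 2ExpTime-complete | ExpTime-complete |
| weakly frontier-guarded | 2ExpTime-complete | ExpTime-complete |
| Skolem chase finite on all facts | decidable | ExpTime-complete |
| every restricted chase halts | undecidable | / |
| both f.e.s. and f.u.s. | undecidable | / |
| weakly acyclic, then weakly guarded | undecidable | / |

Table 1: Deduction with negative constraints. Without constraints, every row is decidable.

## 6. Related Works

The closest work is that of Baget and Mugnier (2002). Their Property 10 proves undecidability in $\mathcal{SREC}$ with disconnected inference rules, range restricted evolution rules and constraints of both signs. The union of those rules has a finite Skolem chase, so their construction already conflicts with the third item of their Property 9. Our Theorem 3 borrows from it the idea of expressing equality by a positive constraint. Theorem 7 shows that no construction with a finite Skolem chase can work with evolution rules and negative constraints alone.

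Unfolding proofs into trees is the classical way to decide containment of Datalog in unions of conjunctive queries (Courcelle, 1991; Chaudhuri & Vardi, 1997). In that setting the database is chosen freely, so an element can be duplicated without further justification. Theorem 5 extends the idea to objects that rules must create, including objects of unbounded depth. The persistence of unmarked values is due to Calì et al. (2012), and the tree structure of weakly frontier-guarded derivations to Baget, Mugnier, Rudolph and Thomazo (2011).

Matching queries with two-way automata goes back to Cosmadakis et al. (1988). Barceló, Berger and Pieris (2018) use such automata for containment between guarded ontology-mediated queries, and also treat linear, non-recursive and sticky rules. They set the weak classes aside, because containment between two Datalog queries is undecidable (Shmueli, 1993). Theorem 9 shows that these classes behave differently from one another when the right-hand query is a union of conjunctive queries.

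Our encoding of grammars by rules is the one used by Shmueli. Nulls that stand for lists or sets are familiar from expressiveness results (Gottlob, Rudolph, & Šimkus, 2014; Krötzsch, Marx, & Rudolph, 2019). Krötzsch and Rudolph (2011) showed that acyclicity and guardedness can be combined for entailment. Theorem 4 shows that this fails for evolution rules.

Evolution rules are also planning actions that create objects and delete nothing. Corrêa, De Giacomo, Helmert and Rubin (2024) obtain decidability of planning with object creation by bounding the number of objects in a state. Corrêa (2025) proves the delete-free case undecidable by a reduction from the chase. Our decidable cases allow forbidden patterns and put no bound on the number of objects. In access control, Sandhu (1992) decides safety for monotonic systems with acyclic creation by keeping one representative for each way of creating an object. The example of Section 2.2 shows why this is not enough under negative constraints.

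Finally, Eiter, Lukasiewicz and Predoiu (2016) restore consistency by ignoring rules or rule instances. They study consistent query answering over repairs, whereas we ask for one consistent derivation in which instances may be reused.

## 7. Conclusion

For inference rules, a logically redundant application does not matter. For evolution rules it does, because a redundant copy of an object can later be treated differently from the original. This is why finite expansion gives no protection. What gives decidability is a bound on the history that two parts of a derivation must share. A finite Skolem chase provides such a bound, and it is the weakest condition for decidability that is stable under annotation. Weak stickiness provides one without termination.

One question remains open. If a rule may be applied only once for each projection of its hypothesis, our lower bounds still hold, but the unfolding of Theorem 5 may run out of applications. We do not know whether a finite Skolem chase ensures decidability under that convention.
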